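# Invariance Beyond Additive Shifts: Distribution generalization in tame confounded models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gnecco, Peters, Engelke and Pfister showed that, under hidden confounding, an invariant predictor called the boosted control function (BCF) is worst-case optimal when an exogenous variable shifts the covariates additively. They left open what happens when the shifts are non-additive and when the response causes some of the covariates. We answer both questions for families of shifts indexed by their strength in tame models, a class containing every model built from polynomials, exponentials, logarithms, thresholds and ReLU or sigmoid networks. As the strength grows, the covariates of a tame model split into coordinates that converge and at most one that diverges. One sequence of distributions for the strength, the same for all models, makes the diverging coordinate uninformative. This gives a formula for the minimax risk under strong shifts and a generalized BCF whose residuals are asymptotically invariant. When the covariates diverge, such BCFs exist, and restricting to them does not increase the minimax risk over shifts of all strengths. For recursive systems with non-additive soft interventions we obtain exact invariance and exact optimality over all shifts. A counterexample shows that exact invariance can be suboptimal and that tameness cannot be replaced by analyticity.

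## 1 Introduction

A predictor is often used under conditions that differ from those in which it was trained. The invariance principle recommends choosing the most predictive function among those whose residuals are unaffected by the change. The main justification for this advice is that it minimizes the worst-case risk. It is therefore important to know in which models it does.

Existing results rest on one of two kinds of assumptions. The first is that the test distributions include one in which the unstable covariates carry no further information about the response. This underlies the results of Rojas-Carulla et al. (2018), the confounding-removing interventions of Christiansen et al. (2022), and the strong-intervention condition of Kühne et al. (2026). The second is that the shifts are additive, as in anchor regression (Rothenhäusler et al., 2021).

The work closest to ours is of the second kind. Gnecco et al. (2023) study
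$$Y=f_0(X)+U,\qquad X=M_0Z+H,\qquad Z\perp\!\!\!\perp(U,H),\tag{1}$$
where $U$ and $H$ are hidden and may be dependent. If the columns of $R$ span $\ker M_0^\top$, their BCF is $f_0(x)+\mathrm E[U\mid R^\top X=R^\top x]$. It is worst-case optimal when shifts in $Z$ can remove all other information about $U$ from $X$ (their Assumption 5). They name two open directions: nonlinear models in which $Y$ affects covariates, and a notion of invariance with provable guarantees in confounded non-additive models. Holovchak et al. (2026) recently constructed predictors with invariant residuals under a non-additive first stage. To our knowledge, no general optimality result is available in either direction.

In this work, we need neither additivity nor an assumption that the shifts remove confounding. We assume that the covariates are a *tame* function of the noise and of the strength $t$ of the shift, and that the noise has a density. The main results are the following.

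1. Every tame model has a normal form (Theorem 6). Piecewise, and after a change of variables, the covariates consist of coordinates converging to a limit $W$ and at most one diverging coordinate. A splitting into stable and unstable features is commonly postulated in domain generalization (e.g., Rosenfeld et al., 2021). Here it is a consequence of the model.
2. A fixed sequence of distributions for $t$ removes from the covariates all information about the noise except $W$ (Theorem 7). The analogue of Assumption 5 of Gnecco et al. thus holds automatically.
3. The minimax risk under strong shifts, over all measurable predictors, is $\mathrm E[\operatorname{Var}(U\mid W)]$, and asymptotically invariant predictors achieve it. If the covariates diverge, these predictors also achieve the minimax risk over all strengths (Theorem 10). A version for general bounded losses needs no structural equation for $Y$ (Theorem 11).
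4. In recursive systems with unbounded soft interventions, the BCF is exactly invariant and exactly minimax over all distributions of $Z$ (Theorem 12).

All results are at the population level. Proposition 9 gives identifiability conditions, and Proposition 4 shows that three natural strengthenings are false.

Several ideas are borrowed. Averaging against almost invariant priors is the method of Hunt and Stein (see Bondar and Milnes, 1981), although no group acts on our models. The density of our priors has the form of the universal prior of Rissanen (1983), and their almost invariance rests on a theorem of Marker and Miller (1997). The normal form is related to the lemma of Ziglin (1982) on leading terms of independent functions and to rank inequalities for residue fields in o-minimal structures (van den Dries, 1997). We prove it directly.

## 2 Tame SIMs for Distribution Generalization

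**Definition 1 (Tame).** A subset of $\mathbb R^n$ is *tame* if it is definable, with real parameters, in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. That is, it is obtained by Boolean operations and projections from inequalities involving polynomials, $\exp$, and analytic functions restricted to compact boxes. A map is tame if its graph is.

Tame maps are closed under composition, inversion, limits and finite case distinctions. The typical non-tame function is the sine on the whole line.

Consider a simultaneous equation model (SIM) with an exogenous variable $Z\in\mathbb R^r$, and let $H$ collect the noise terms and hidden confounders. Solving for the covariates gives $X=G(Z,H)$. A shift of strength $t\ge1$ sets $Z=\zeta(t,\xi)$, where $\xi$ is independent noise. For instance, $\zeta(t,\xi)=t\xi$ with Gaussian $\xi$ gives the shifts $N(0,t^2I_r)$ used by Gnecco et al. (2023). Writing $V=(\xi,H)$ leads to the following setting.

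**Setting 1 (Data-generating process).** The random vector $V\in\mathbb R^d$ has a distribution $\mu$ with a Lebesgue density. For a tame map $g:[1,\infty)\times\mathbb R^d\to\mathbb R^p$, the covariates are
$$X_t=g(t,V).$$
The response $(Y_t)_{t\ge1}$ is a jointly measurable real process on the same probability space.

**Remark 2 (Scope).** The density of $V$ is arbitrary, so the confounding is unrestricted. The map $g$ need not be continuous, or invertible in $v$, and discrete variables can be generated by thresholding. Any system of tame equations with a unique solution yields a tame $g$. This includes systems with descendants of $Y$ and systems with feedback.

For a measurable $f:\mathbb R^p\to\mathbb R$, let $\mathcal R(t,f)=\mathrm E[(Y_t-f(X_t))^2]$. The predictor is not told $t$. We study the worst-case risk and the risk under strong shifts,
$$\mathcal R_{\sup}(f)=\sup_{t\ge1}\mathcal R(t,f),\qquad \mathcal R_\infty(f)=\limsup_{t\to\infty}\mathcal R(t,f).$$

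**Assumption 1.** For some measurable $f_0$, the residual $U_t=Y_t-f_0(X_t)$ converges in $L^2$ to a limit $U$ as $t\to\infty$.

The equation $Y=f_0(X)+U$ is the case $U_t=U$. Direct effects of $Z$ on $Y$ and non-additive noise are also allowed. For example, if $Y_t$ is a tame function of $(t,V)$, the residuals of every tame predictor are eventually monotone in $t$. Assumption 1 then holds as soon as one tame predictor has uniformly integrable squared residuals.

**Assumption 2.** Almost surely, $t\mapsto X_t$ is bounded on bounded intervals and $\|X_t\|\to\infty$. The family $\{U_t^2:t\ge1\}$ is uniformly integrable.

Each assumption is in force only where it is stated.

## 3 Asymptotically Invariant Functions

Gnecco et al. (2023) call $f$ invariant if the distribution of its residual is the same under all shifts. We refer to this as *exact* invariance and relax it as follows.

**Definition 3 (Asymptotic invariance).** A function $f$ is *asymptotically invariant* if the distribution of $Y_t-f(X_t)$ converges in the 2-Wasserstein distance as $t\to\infty$. We write $\mathcal I_\infty$ for the set of these functions.

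For a tame $b$ on $\mathbb R^p$, put
$$b_t(v)=b(g(t,v)),\qquad \bar b(v)=\lim_{t\to\infty}b_t(v).$$
The limit always exists, coordinatewise in $[-\infty,\infty]$. Under Assumption 1, therefore, $f_0+b\in\mathcal I_\infty$ for every bounded tame $b$. Asymptotic invariance is thus easy to achieve. The difficulty is to find the best such function and to show that no other measurable function beats it. The next result shows how far such a statement can go.

**Proposition 4 (Limits of invariance).** Let $Y$ be uniform on $\{-1,1\}$, let $H$ be an independent standard exponential variable, and let
$$X=(Z_1,\,Z_2,\,Z_1Y+Z_2H),\qquad Z=(t,ts),\quad t\ge1,\ |s|\le1 .$$
One predictor has risk at most $r_0=2/(1+e^2)$ for all $(t,s)$. There is a $c>0$ such that the following hold.

- (a) Along the tame path $s=\min(t-2,1)$, every exactly invariant $f$ has $\mathcal R_{\sup}(f)\ge r_0+c$.
- (b) Along the analytic path $s=\sin t$, every $f\in\mathcal I_\infty$ has $\mathcal R_\infty(f)\ge r_0+c$.
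- (c) If the residual distribution of $f$ has the same Wasserstein limit along the rays $s=1$ and $s=-1$, then $\mathcal R_\infty(f)\ge r_0+c$ along one of them.

The proof is in Appendix B.1. A general optimality theorem can therefore not demand exact invariance, cannot cover all analytic models, and cannot demand a common limit for different families of shifts.

## 4 Boosted Control Functions in Tame Models

We first need a replacement for $R^\top X$. Let $\mathcal W$ be the $\sigma$-field generated by the null events and by the variables $\bar b(V)$ with $b$ bounded and tame. Composing with $\arctan$ shows that $\bar b(V)$ is $\mathcal W$-measurable for unbounded tame $b$ too.

**Definition 5 (Normal form).** A *frame* on an open tame set $D\subseteq\mathbb R^d$ is a tame map $J$ on $\mathbb R^p$ of the form $J=a$ or $J=(\rho,a)$, where

- $a:\mathbb R^p\to\mathbb R^k$ with $k\ge0$, and $\bar a$ is a finite $C^1$ submersion on $D$;
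- $\rho:\mathbb R^p\to\mathbb R$, if present, satisfies $\bar\rho=+\infty$ on $D$.

The frame is *complete* if there is a tame $\psi$ such that, for every $v\in D$,
$$g(t,v)=\psi\big(J(g(t,v))\big)\quad\text{for all sufficiently large }t.\tag{2}$$
A *normal form* is a countable family of complete frames $J_i$ on disjoint sets $D_i$ that cover $\mathbb R^d$ up to a Lebesgue null set and satisfy $\{V\in D_i\}\in\mathcal W$. Its *invariant part* is the random variable
$$W=(i,\bar a_i(V))\quad\text{on }\{V\in D_i\}.$$

**Theorem 6 (Existence of a normal form).** In Setting 1 a normal form exists. It can be chosen to depend on $g$ only.

The proof is in Appendix B.2. It constructs the coordinates one at a time.

The coordinate $\rho$ may be very informative about the noise at every fixed $t$, and its growth rate may itself depend on the noise. We remove this information by randomizing $t$ on a very slow scale. Define the increasing $C^1$ bijection $\lambda$ of $[0,\infty)$ by
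$$\lambda(t)=t\ \text{ for }t\in[0,1],\qquad \lambda(e^t)=\lambda(t)+1\ \text{ for }t\ge0 .$$
Let $T_N$ be independent of all other variables, with $\lambda(T_N)$ uniform on $[N,2N]$. Denote its distribution by $\Pi_N$.

**Theorem 7 (Strong shifts remove everything but $W$).** Assume Setting 1 and fix any normal form. Then $\sigma(W)=\mathcal W$ up to null events, and every square-integrable random variable $K$ on the original probability space satisfies
$$\mathrm E[K\mid X_{T_N}]\longrightarrow\mathrm E[K\mid W]\quad\text{in }L^2\text{ as }N\to\infty.$$

The proof is in Appendix B.3. The theorem suggests the following target.

**Definition 8 (BCF).** Assume Setting 1 and Assumption 1. A measurable $f_\star$ is a *boosted control function* if
$$Y_t-f_\star(X_t)\longrightarrow U-\mathrm E[U\mid W]\quad\text{in }L^2\text{ as }t\to\infty .$$

The limit does not depend on the choice of $f_0$. Indeed, if $f_0'$ is another choice with limit $U'$, then $(f_0'-f_0)(X_t)\to U-U'$ in $L^2$. Hence $\mathrm E[U-U'\mid X_{T_N}]\to U-U'$, and $U-U'$ is a function of $W$ by Theorem 7.

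**Example 1 (Additive shifts).** In model (1), let $M_0$ have rank $q\ge1$, let $H$ have a density, and let $Z=t\xi$ with $\xi\sim N(0,I_r)$. Let $y_1,\dots,y_q$ be orthonormal coordinates of the projection of $x$ onto the image of $M_0$. On each of the two half-spaces on which $\pm y_1\to\infty$, take
$$\rho=\pm y_1,\qquad a=(y_2/y_1,\dots,y_q/y_1,R^\top x).$$
Then $W$ consists of $R^\top H$ and the direction of $M_0\xi$. Thus $\mathrm E[U\mid W]=\mathrm E[U\mid R^\top H]$, and the BCF of Gnecco et al. (2023) satisfies Definition 8.

**Example 2 (A nonlinear child of $Y$).** Let $V=(H_1,H_2,U)$ be centered, non-degenerate Gaussian, let $Z=t$, and let
$$X_1=Z+H_1,\qquad Y=X_1+U,\qquad X_2=Y^2+ZH_2 .$$
The functions $\rho(x)=x_1$ and $a(x)=(x_2-x_1^2)/\max(x_1,1)$ form a complete frame on $\mathbb R^3$. When $X_1\ge1$,
$$a(X)=2U+H_2+(U^2-H_1H_2)/X_1,$$
so $W=2U+H_2$. For all $t$, the variable $|a(X_t)|$ is bounded by one polynomial in $\|V\|$. Therefore
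$$f_\star(x)=x_1+\frac{\operatorname{Cov}(U,W)}{\operatorname{Var}(W)}\,a(x)$$
is a BCF. If $U$ and $H_2$ are independent with unit variance, then $\mathcal R_\infty(f_\star)=1/5$, whereas the structural function has risk $1$.

### 4.1 Identifiability Conditions

Suppose that $X=G(Z,H)$ and $Y=f_0(X)+U$, with $Z\perp\!\!\!\perp(U,H)$ and $U\in L^2$. At training time we observe the distribution $P_{\rm tr}$ of $(X,Y,Z)$, under which $Z\sim Q_{\rm tr}$. The test distributions $Q_t$ of $Z$ are given, and $P_t$ denotes the resulting distribution of $(X,Y)$.

**Proposition 9 (Identifiability).** Each of the following conditions implies that $P_{\rm tr}$ determines every $P_t$, within the class of models satisfying that condition.

- (a) $Q_t\ll Q_{\rm tr}$ for all $t$.
- (b) $Q_{\rm tr}$ has a density that is positive on a nonempty open set, $H\in\mathbb R^p$ has a positive density, and $f_0$ is $C^1$. The map $G$ is real analytic on $\mathbb R^r\times\mathbb R^p$, and each $G(z,\cdot)$ is a bijection of $\mathbb R^p$ whose Jacobian is lower triangular with positive diagonal.

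Consequently, $\mathcal I_\infty$, $\mathcal R_\infty$ and $\mathcal R_{\sup}$ are identified, and so is the least squares predictor $f_N$ under $\bar P_N=\int P_t\,d\Pi_N(t)$. In Setting 1, $\|f_N-f_\star\|_{L^2(\bar P_N)}\to0$ for every BCF $f_\star$.

The proof is in Appendix B.4. Part (b) uses the control variables of Newey et al. (1999) and Imbens and Newey (2009). It allows $Z$ to have bounded training support, and it does not require $f_0$ to be identified.

### 4.2 Generalization Guarantees

**Theorem 10 (Optimality of invariance).** Assume Setting 1 and Assumption 1.

(a) With the first infimum taken over all measurable functions,
$$\inf_f\mathcal R_\infty(f)=\inf_{f\in\mathcal I_\infty}\mathcal R_\infty(f)=\mathrm E[\operatorname{Var}(U\mid W)]=:\mathcal R_\star .$$
Every BCF lies in $\mathcal I_\infty$ and attains this value.

(b) If Assumption 2 holds as well, then a BCF exists, and
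$$\inf_{f\text{ a BCF}}\mathcal R_{\sup}(f)=\inf_f\mathcal R_{\sup}(f).$$

The proof is in Appendix B.5. By (a), the function $f_0$ is optimal under strong shifts if and only if $\mathrm E[U\mid W]=0$. By (b), one predictor can be optimal under strong shifts and, at the same time, arbitrarily close to minimax over all strengths. In Example 1, part (a) recovers the worst-case optimality of the original BCF against the shifts $N(0,t^2I_r)$, $t\ge1$. It does so without requiring Gaussian noise or a bounded control function.

For bounded losses, Assumption 1 can be dropped.

**Theorem 11 (General losses).** Assume Setting 1 and let $L:[1,\infty)\times\mathbb R^d\times\mathbb R^m\to[0,1]$ be tame. Then, for maps $f:\mathbb R^p\to\mathbb R^m$,
$$\inf_{f\text{ measurable}}\ \limsup_{t\to\infty}\mathrm E\,L(t,V,f(X_t))=\inf_{f\text{ tame}}\ \lim_{t\to\infty}\mathrm E\,L(t,V,f(X_t)).$$

The proof is in Appendix B.6. The theorem covers classification and truncated regression losses whenever $Y_t$ is a tame function of $(t,V)$, however $Z$ enters it.

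It also shows that invariance is necessary for generalization in such models. Suppose some measurable $f$ has $\mathcal R_\infty(f)<\infty$, and apply Markov's inequality and the theorem to the loss $\mathbf 1\{|Y_t-f(X_t)|>M\}$ with $M$ large. For every $\varepsilon>0$, we obtain a tame predictor whose residual has a finite limit with probability at least $1-\varepsilon$.

Finally, we give a class of non-additive models in which invariance and optimality are exact, and in which the distribution of $Z$ is unrestricted. Fix a set $S\subseteq\{1,\dots,p\}$ of intervention targets and write $X_{<j}=(X_1,\dots,X_{j-1})$. Consider measurable mechanisms
$$X_j=g_j(X_{<j},Z_j,H)\ \ (j\in S),\qquad X_j=g_j(X_{<j},H_j)\ \ (j\notin S),\qquad Y=f_0(X)+U.\tag{3}$$
Here $Z\perp\!\!\!\perp(U,H)$ and $U\in L^2$. The distribution of $(U,H)$ is otherwise arbitrary.

**Theorem 12 (Exact guarantees for recursive systems).** In (3), suppose that

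- for $j\in S$ and all $(x,h)$, the function $z\mapsto g_j(x,z,h)$ is tame and tends to $+\infty$ as $z\to+\infty$;
- for $j\notin S$, the maps $g_j(x,\cdot)$ have a jointly measurable left inverse.

Then $H_{S^c}=\Phi(X)$ for a measurable $\Phi$ that does not depend on $Z$. The function
$$f_\star(x)=f_0(x)+\mathrm E[U\mid H_{S^c}=\Phi(x)]$$
is exactly invariant. It minimizes $\sup_Q\mathrm E_Q[(Y-f(X))^2]$ over all measurable $f$, where $Q$ ranges over all distributions of $Z$.

The proof is in Appendix B.7. Since $H$ may contain $U$, the intervention targets may be children of $Y$. Other children of the form $X_j=\phi(X_{<j},Y+\eta_j)$, with $\phi$ invertible in its last argument, are covered by taking $H_j=U+\eta_j$. Neither $\phi$ nor $f_0$ has to be linear.

## 5 Conclusion and Future Work

The optimality of invariant prediction under hidden confounding does not depend on additivity or on the causal ordering. In every tame model, strong shifts isolate an invariant part $W$ of the covariates, and regressing the structural residual on $W$ is optimal. By Proposition 4, invariance must in general be understood asymptotically and relative to a family of shifts.

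We have not addressed estimation. The distributions $\Pi_N$ serve to prove lower bounds and are far too diffuse for reweighting a finite sample. It would be useful to learn the features $a_i$ from data and to quantify the range of strengths over which an estimated BCF stays near $\mathcal R_\star$.

## Appendix A. Additional Results on Tame Maps

The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal (van den Dries et al., 1994). We use the following facts. For (T1)–(T4), see van den Dries (1998, Chapters 1, 3, 4, 6 and 7). Fact (T5) is due to Marker and Miller (1997).

- **(T1)** Sets and maps given by first-order formulas in tame sets and maps are tame. This includes limits, derivatives, suprema and inverses.
- **(T2)** Tame sets are Borel and have null boundary. For each $m$, a tame function is $C^m$ outside a closed tame null set.
- **(T3)** The members of a tame family of univariate functions are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.
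- **(T4)** A tame family of nonempty sets has a tame selection.
- **(T5)** If $\tau$ is tame and $\tau(t)\to\infty$ as $t\to\infty$, there are integers $j,k\ge0$ with $\log_j\tau(t)/\log_kt\to1$. Here $\log_j$ is the $j$-fold iterated logarithm.

In Euclidean spaces, "null" and "almost every" refer to Lebesgue measure, with unit mass on $\mathbb R^0$. We write $\|\nu\|$ for the total variation norm and $F_*\nu$ for the image measure. A tame map defined on a subset is extended by a constant.

We often want to show that almost every point of an open set has a neighborhood with some property. By Lindelöf's theorem, it suffices to prove this inside each member of a family of open sets that covers almost every point. We call passing to such a member *shrinking*. It may be done finitely many times.

**Lemma 13.** If $\tau$ is tame and $\tau(t)\to\infty$, then $\|\tau_*\Pi_N-\Pi_N\|\to0$.

*Proof.* Let $\varphi=-\log\lambda'$. Then $\varphi=0$ on $[0,1]$, and $\varphi(x)=\log x+\varphi(\log x)$ for $x\ge1$. Outside a discrete set, $\varphi'(x)=(1+\varphi'(\log x))/x$ for $x>1$. This equals $1/x$ on $(1,e)$, and by induction it lies in $[0,2/e]$ for $x>e$. Hence $\varphi$ is 1-Lipschitz, and the recursion gives
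$$|\varphi(y)-\varphi(x)|\le2|\log(y/x)|\qquad(x,y\ge1).\tag{4}$$

Take $j,k$ from (T5) and put $\eta=\log_j\circ\,\tau\circ\exp_k$, where $\exp_k$ is the inverse of $\log_k$. Then $\eta(x)/x\to1$. The tame function $\eta'$ has a limit, which must be $1$. For large $s$,
$$\kappa(s):=\lambda\tau\lambda^{-1}(s)=j+\lambda\eta\lambda^{-1}(s-k).$$
With $x=\lambda^{-1}(s-k)$, inequality (4) gives $\kappa'(s)=\eta'(x)e^{\varphi(x)-\varphi(\eta(x))}\to1$. So $\kappa$ maps the uniform distribution on $[N,2N]$ to one with density $(1+o(1))/N$, uniformly on an interval $[N+o(N),2N+o(N)]$. ∎

**Lemma 14.** Let $b(t,v)$ be a tame real function. Almost every point of $\mathbb R^d$ has a neighborhood $B$ such that, for some $t_0$:

- (a) on $(t_0,\infty)\times B$, the function $b$ is $C^2$ and has constant sign (possibly zero);
- (b) as $t\to\infty$, either $b(t,\cdot)\to\pm\infty$ uniformly on $B$, or $b(t,\cdot)$ converges in $C^1(B)$.

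*Proof.* Let $A\subseteq\mathbb R\times\mathbb R^d$ be tame. By (T3), $\mathbf 1_A(t,v)$ is eventually constant in $t$. The eventual value, and the time from which it is taken, are tame functions of $v$. They are therefore continuous near almost every point. Thus almost every point has a neighborhood $B$ such that some $(t_0,\infty)\times B$ lies in $A$ or in its complement. If $A$ is null, it lies in the complement. Together with (T2), this proves (a).

Let $c(t,v)$ be bounded and tame, with limit $\bar c(v)$. Apply the same observation to the sets $\{|c-\bar c|\le1/n\}$, $n\in\mathbb N$. For almost every $v^0$, it follows that $|c(t,v)-\bar c(v)|\to0$ as $(t,v)\to(\infty,v^0)$. The exceptional set is tame and null, so its closure is null. Off this closure, $c(t,\cdot)\to\bar c$ uniformly on compact sets.

Apply this to $\arctan b$ and to each $\arctan\partial_{v_i}b$. After shrinking, each of $b$ and $\partial_{v_i}b$ either tends uniformly to $\pm\infty$ or converges uniformly to a bounded continuous function. If $b$ has a finite limit, the mean value theorem excludes an infinite limit for its derivatives. ∎

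Given a frame, put $s_t(v)=\rho_t(v)$ if $\rho$ is present and $s_t(v)=t$ otherwise.

**Lemma 15.** Let $J$ be a frame on $D$. Almost every point of $D$ has a tame neighborhood $B\subseteq D$, called a *patch*, with the following properties. For a set $I$ of $d-k$ indices, $\sigma(v)=(\bar a(v),v_I)$ is a $C^1$ diffeomorphism of $B$ onto a bounded open box $C\subset\mathbb R^k\times\mathbb R^{d-k}$. Moreover, the map $\Psi(t,v)=(s_t(v),a_t(v),v_I)$ satisfies:

- (a) $\Psi$ is injective on $[t_0,\infty)\times B$ for some $t_0$, and so has a tame left inverse $\Theta$ there;
- (b) for every finite signed measure $\nu$ on $B$ with a density,
$$\|\Psi_*(\Pi_N\otimes\nu)-\Pi_N\otimes\sigma_*\nu\|\to0 .$$

*Proof.* By Lemma 14 we may shrink to a ball $B_0$ on which $a_t\to\bar a$ in $C^1$ and $s_t\to\infty$ uniformly. Choose $I$ so that the derivative $A$ of $\sigma$ at the center is invertible, and put $\sigma_t(v)=(a_t(v),v_I)$. For $B_0$ small and $t$ large, $\|A^{-1}D\sigma_t-\mathrm{Id}\|\le1/2$ on $B_0$. Hence $\sigma_t$ and $\sigma$ are diffeomorphisms of $B_0$ onto their images, with uniformly Lipschitz inverses. By the contraction principle, for large $t$ the images contain a fixed box $C_0$ around the image of the center under $\sigma$. On $C_0$, $\sigma_t^{-1}\to\sigma^{-1}$ uniformly.

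The tame function $\tau(t,y)=s_t(\sigma_t^{-1}(y))$ tends to infinity for $y\in C_0$. Apply Lemma 14(a) to $\tau$ and $\partial_t\tau$. After shrinking $C_0$, the function $\tau$ is strictly increasing in $t\ge t_0$. Let $C$ be a box with closure in $C_0$, let $B=\sigma^{-1}(C)\subseteq B_0$, and enlarge $t_0$ so that $\sigma_t(B)\subseteq C_0$ for $t\ge t_0$. Then $\Psi$ is the composition of the injective maps
$$(t,v)\mapsto(t,\sigma_t(v))\quad\text{and}\quad(t,y)\mapsto(\tau(t,y),y).$$
This proves (a).

For (b), by linearity and $L^1$ approximation we may assume that $\nu$ has a nonnegative continuous density with compact support in $B$. By the change of variables formula, the density of $(\sigma_t)_*\nu$ converges pointwise to that of $\sigma_*\nu$. Scheffé's lemma gives convergence in total variation. So the first map sends $\Pi_N\otimes\nu$ to within $o(1)$ of $\Pi_N\otimes\sigma_*\nu$. The second map changes the latter measure by at most
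$$\int\|\tau(\cdot,y)_*\Pi_N-\Pi_N\|\,d(\sigma_*\nu)(y).$$
This tends to zero by Lemma 13 and dominated convergence. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 4

Since $X$ contains $Z$, a single function equals $\mathrm E[Y\mid X]$ for all $(t,s)$. For $s=0$ its risk is zero. Let $s>0$ and $\theta=e^{-2/s}$. If $Y+sH<1$, then $Y=-1$. The complementary event has probability $(1+\theta)/2$, and on it the posterior probability of $Y=1$ is $1/(1+\theta)$. The risk is therefore $2\theta/(1+\theta)\le r_0$, with equality at $s=1$. The case $s<0$ is the mirror image.

At $s=1$ the optimal residual takes the values $0$, $2\theta/(1+\theta)$ and $-2/(1+\theta)$, so its distribution $\kappa_+$ is not symmetric. At $s=-1$ its distribution is the reflection $\kappa_-$. Let $d_2$ be the 2-Wasserstein distance and put $c=d_2(\kappa_+,\kappa_-)^2/4>0$.

Suppose that $f$ has risks $r_0+\delta_\pm$ and residual distributions $\pi_\pm$ at two points $(t_\pm,\pm1)$. By Pythagoras' theorem, its residuals are at $L^2$ distance $\sqrt{\delta_\pm}$ from the optimal ones. Hence
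$$2\sqrt c\le\sqrt{\delta_+}+\sqrt{\delta_-}+d_2(\pi_+,\pi_-).$$
In (a) the last term vanishes for $t_-=1$ and $t_+=3$. In (b) and (c) it tends to zero along suitable sequences $t_\pm\to\infty$. ∎

### B.2 Proof of Theorem 6

Call the number of real components of a frame its *length*. It is at most $d+1$.

**Claim.** If $J$ is a frame on $D$, then almost every point of $D$ has a neighborhood on which either $J$ is complete or there is a longer frame.

To prove the claim, we shrink to a patch and write points of $C$ as $(w,u)\in\mathbb R^k\times\mathbb R^{d-k}$.

*Case 1: $J=a$.* Apply Lemma 14 to the coordinates of $g$. If some $g_j$ tends to $\pm\infty$, then adding $\rho(x)=|x_j|$ gives a longer frame.

Otherwise $g(t,\cdot)$ converges to a $C^1$ map $\bar g$. After shrinking the box, each derivative $\partial_{u_i}(\bar g_j\circ\sigma^{-1})$ vanishes everywhere or nowhere. If one of them vanishes nowhere, then $(a(x),x_j)$ is a longer frame.

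If all of them vanish, then $\bar g=\psi\circ\bar a$ for a tame $\psi$ that is continuous on the $w$-box. The function $e(x)=\|x-\psi(a(x))\|$ then satisfies $e_t(v)\to0$. After shrinking, $e_t(v)$ is eventually zero throughout or eventually positive throughout. In the first case $J$ is complete. In the second, adding $\rho=1/e$ gives a longer frame.

*Case 2: $J=(\rho,a)$.* Put $F=g\circ\Theta$, so that for large $t$
$$g(t,v)=F(\rho_t(v),a_t(v),v_I).\tag{5}$$
By Lemma 14(a), after shrinking the box and for all large $s$, the map $F(s,w,u)$ is $C^2$. We may also assume that all $\partial_{u_i}F_j$ and all $|\partial_{u_i}F_j|-|\partial_{u_l}F_j|$ have constant signs. If $\partial_uF=0$, then (5) shows that $J$ is complete.

Otherwise, after relabeling the $u_i$, there is a $j$ such that $\partial_{u_1}F_j\ne0$ and the ratios
$$\theta_i=\partial_{u_i}F_j/\partial_{u_1}F_j\qquad(i\ge2)$$
lie in $[-1,1]$. By Lemma 14(b), after shrinking, $|\partial_{u_1}\theta_i|\le M$ for a constant $M$ and all large $s$. We may take the $u$-box to be a cube with center $u^0$ and half-width $\delta$. Write $u=(u_1,u_{-1})$ and consider points with $\|u-u^0\|_1<\delta$.

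We follow the level set of $F_j(s,w,\cdot)$ from $u$ to the line $\{u_{-1}=u^0_{-1}\}$. For $\ell\in[0,1]$, put $u_{-1}(\ell)=u_{-1}+\ell(u^0_{-1}-u_{-1})$ and solve
$$\chi'(\ell)=-\sum_{i\ge2}\theta_i\big(s,w,\chi(\ell),u_{-1}(\ell)\big)(u_i^0-u_i),\qquad\chi(0)=u_1 .$$
Since $|\chi'|\le\|u_{-1}-u^0_{-1}\|_1$, the path stays in the cube. The function $F_j$ is constant along it. Thus $\beta(s,w,u):=\chi(1)$ satisfies
$$F_j(s,w,\beta,u^0_{-1})=F_j(s,w,u).$$
This equation determines $\beta$ in $(u_1^0-\delta,u_1^0+\delta)$, because $F_j$ is strictly monotone in $u_1$. So $\beta$ is bounded and tame. Grönwall's inequality gives, for all large $s$,
$$|\beta(s,w,u_1,u_{-1})-\beta(s,w,\tilde u_1,u_{-1})|\ge e^{-M\delta}|u_1-\tilde u_1| .$$
After shrinking once more, $\beta(s,\cdot)$ converges uniformly to a $C^1$ function $\bar\beta$, and $|\partial_{u_1}\bar\beta|\ge e^{-M\delta}$.

Now define $b(x)$ as the solution $\beta\in(u_1^0-\delta,u_1^0+\delta)$ of
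$$F_j(\rho(x),a(x),\beta,u^0_{-1})=x_j$$
if there is exactly one, and as $0$ otherwise. This is a tame function of $x$. By (5), $b_t(v)=\beta(\Psi(t,v))$ for large $t$, so $\bar b=\bar\beta\circ\sigma$. Hence $(\bar a,\bar b)$ is a submersion, and $(\rho,a,b)$ is a longer frame. The claim is proved.

Start from the empty frame on $\mathbb R^d$ and apply the claim at most $d+2$ times, taking countable subcovers. This gives countably many complete frames whose domains cover almost every point. It remains to make the domains $\mathcal W$-measurable and disjoint.

Fix one of these frames, with its map $\psi$, and let $A=\{x:\psi(J(x))=x\}$. Let $E$ be the set of all $v\in\mathbb R^d$ such that $g(t,v)\in A$ eventually, $\bar a(v)$ is finite, and $\bar\rho(v)=\infty$ if $\rho$ is present. Then $E$ is tame and $\{V\in E\}\in\mathcal W$.

By (T2), $\bar a$ is $C^d$ on an open tame set $O\subseteq E$ with $E\setminus O$ null. Let $\tilde D\subseteq O$ be the set on which $D\bar a$ has rank $k$. The frame is complete on $\tilde D$, and $\tilde D$ contains the original domain up to a null set. The tame set $\Sigma=\bar a(O\setminus\tilde D)$ is null by Sard's theorem. Its preimage in $\tilde D$ is null because $\bar a$ is a submersion there. So $\tilde D$ agrees with $E\cap\{\bar a\notin\Sigma\}$ up to a null set, and $\{V\in\tilde D\}\in\mathcal W$.

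Enumerate the sets $\tilde D_i$, and let $D_i$ be the interior of $\tilde D_i\setminus\bigcup_{l<i}\tilde D_l$. Tame sets have null boundary, so these sets give a normal form. The construction did not use $\mu$. ∎

### B.3 Proof of Theorem 7

Write $\mathrm E_N=\mathrm E[\,\cdot\mid X_{T_N}]$. Since $\mathrm E[K\mid T_N,V]=\mathrm E[K\mid V]$, we may assume that $K$ is a function of $V$. Conditional expectations are $L^2$ contractions, so we may also assume that $K$ is bounded.

*Step 1: if $K$ is $\mathcal W$-measurable, then $\mathrm E_NK\to K$ in $L^2$.* For $K=\bar b(V)$ with $b$ bounded and tame,
$$\|K-\mathrm E_NK\|_2\le\|K-b(X_{T_N})\|_2\to0.$$
These variables form an algebra of bounded functions that contains the constants and generates $\mathcal W$. By the monotone class theorem they are dense in $L^2(\mathcal W)$, which proves Step 1.

*Step 2: if $K=\gamma(V)$ and $\mathrm E[K\mid W]=0$, then $\mathrm E_NK\to0$ in $L^2$.* Let $\nu_i=\mathbf 1_{D_i}\gamma\,\mu$. The hypothesis says that $(\bar a_i)_*\nu_i=0$ for all $i$. Moreover,
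$$\mathrm E|\mathrm E_NK|=\|g_*(\Pi_N\otimes\gamma\mu)\|\le\sum_i\|g_*(\Pi_N\otimes\nu_i)\| .$$
The $i$th term is at most $\|\nu_i\|$, which is summable. It therefore suffices to treat a fixed $i$.

By (2), $g=\psi_i\circ J_i\circ g$ outside a set whose $\Pi_N\otimes|\nu_i|$-measure tends to zero. Thus
$$\|g_*(\Pi_N\otimes\nu_i)\|\le\|(J_i\circ g)_*(\Pi_N\otimes\nu_i)\|+o(1).$$
Split $\nu_i$ into its restrictions to countably many disjoint Borel sets, each contained in a patch. On a patch, $J_i\circ g$ is a coordinate projection of $\Psi$. Apply Lemma 15(b) to each piece and sum, using dominated convergence. Then $(J_i\circ g)_*(\Pi_N\otimes\nu_i)$ is within $o(1)$ of $\Pi_N\otimes(\bar a_i)_*\nu_i$ if $\rho_i$ is present, and of $(\bar a_i)_*\nu_i$ otherwise. Both measures are zero. Hence $\mathrm E_NK\to0$ in $L^1$, and also in $L^2$ because $K$ is bounded.

For general $K$, apply Step 1 to $\mathrm E[K\mid W]$, which is $\mathcal W$-measurable, and Step 2 to $K-\mathrm E[K\mid W]$. This gives the stated limit. Comparing it with Step 1 shows that $K=\mathrm E[K\mid W]$ for every bounded $\mathcal W$-measurable $K$. ∎

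### B.4 Proof of Proposition 9

Under (a), $P_t=\int P_{\rm tr}^{X,Y\mid Z=z}\,dQ_t(z)$.

Under (b), consider two models with the same $P_{\rm tr}$, and mark the second with tildes. Let $O$ be the open set from (b), fix $z_0\in O$, and write $G_z=G(z,\cdot)$. After reparametrizing the hidden variables, $G_{z_0}=\tilde G_{z_0}=\mathrm{Id}$. The conditional distributions of $X$ given $Z=z$ are weakly continuous in $z$, so they agree for all $z\in O$. In particular, $H$ and $\tilde H$ have the same distribution.

For $z\in O$, the map $\tilde G_z^{-1}\circ G_z$ is continuous, triangular and increasing, and it preserves a distribution with positive density. Comparing conditional distribution functions one coordinate at a time shows that it is the identity. By analyticity, $G=\tilde G$ everywhere.

We may thus realize both models on the training data, with $H=\tilde H=G_Z^{-1}(X)$. Let $\Delta=f_0-\tilde f_0$, so that $\tilde U=U+\Delta(G_Z(H))$. Conditioning on $(H,Z)$ shows that $\Delta(G_Z(H))$ is almost surely a function of $H$. By continuity, $\Delta\circ G_z=\Delta$ for $z\in O$. Differentiating in $z$ gives
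$$\nabla\Delta(x)^\top(\partial_zG)(z,G_z^{-1}(x))=0\qquad(x\in\mathbb R^p,\ z\in O).$$
For fixed $x$, the left side is analytic in $z$, so it vanishes for all $z\in\mathbb R^r$. Hence $\Delta\circ G_z=\Delta$ for all $z$, and $\tilde U=U+\Delta(H)$. It follows that $\tilde f_0(G_z(H))+\tilde U=f_0(G_z(H))+U$ for all $z$. The two models therefore induce the same $P_t$.

Finally,
$$(f_N-f_\star)(X_{T_N})=\mathrm E[U\mid X_{T_N}]-(f_\star-f_0)(X_{T_N}).$$
Both terms on the right converge in $L^2$ to $\mathrm E[U\mid W]$, by Theorem 7 and Definition 8. ∎

### B.5 Proof of Theorem 10

(a) Let $f=f_0+h$ be measurable. Then
$$\sup_{t\ge\lambda^{-1}(N)}\mathcal R(t,f)^{1/2}\ge\|U_{T_N}-h(X_{T_N})\|_2\ge\|U-\mathrm E[U\mid X_{T_N}]\|_2-\|U_{T_N}-U\|_2 .$$
By Theorem 7 and Assumption 1, the right side tends to $\mathcal R_\star^{1/2}$. Thus $\mathcal R_\infty(f)\ge\mathcal R_\star$.

Put $\Gamma=\mathrm E[U\mid W]$. By the density statement in Step 1 of Appendix B.3, there are bounded tame functions $b^n$ with $\|\bar b^n(V)-\Gamma\|_2\le2^{-n}$. The residual of $f_0+b^n$ converges in $L^2$ to $U-\bar b^n(V)$. So $f_0+b^n\in\mathcal I_\infty$ and $\mathcal R_\infty(f_0+b^n)\to\mathcal R_\star$. The statement about BCFs follows from Definition 8.

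(b) *Existence.* With $\sup\varnothing=0$, let
$$M_n=\sup\{\|X_t\|:\ t\ge1,\ |b^n(X_t)-\bar b^n(V)|>2^{-n}\}.$$
This is measurable by (T1). The supremum runs over a bounded set of $t$, so it is almost surely finite by Assumption 2. Choose radii $r_1<r_2<\cdots$, tending to infinity so fast that
$$\Delta_n=|\bar b^n(V)-\Gamma|+2^{-n}+2\|b^n\|_\infty\mathbf 1\{M_n\ge r_n\}$$
satisfies $\|\Delta_n\|_2\le3\cdot2^{-n}$. Define $h=b^n$ on $\{r_n\le\|x\|<r_{n+1}\}$ and $h=0$ on $\{\|x\|<r_1\}$.

Whenever $r_n\le\|X_t\|<r_{n+1}$, we have $|h(X_t)-\Gamma|\le\Delta_n$. Since $\Delta_n\to0$ and $\|X_t\|\to\infty$ almost surely, $h(X_t)\to\Gamma$ almost surely. Also,
$$\sup_t|h(X_t)-\Gamma|\le|\Gamma|+\sum_n\Delta_n\in L^2 .$$
Hence $f_\star=f_0+h$ is a BCF, and its squared residuals are uniformly integrable over $t\ge1$.

*All strengths.* Fix $\varepsilon>0$ and a function $f$ with $\mathcal R_{\sup}(f)<\infty$. Clipping $f-f_0$ to $[-M,M]$ increases the squared error by at most $U_t^2\mathbf 1\{|U_t|>M\}$. By Assumption 2, it therefore suffices to treat the case in which $f-f_0$ is bounded.

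For $c>0$, let $f^c$ equal $f$ on $\{\|x\|<c\}$ and $f_\star$ elsewhere. It differs from $f_\star$ by a bounded function with bounded support, so it is a BCF. Its risk is at most $A=\mathcal R_{\sup}(f)+\mathcal R_{\sup}(f_\star)<\infty$ for all $t$.

Let $t_0=1$ and choose $c_j$ and $t_j>t_{j-1}$ recursively. First choose $c_j$ so large that
$$\mathcal R(t,f^{c_j})\le\mathcal R_{\sup}(f)+\varepsilon\quad\text{for }t\le t_{j-1}.$$
This is possible because $\sup_{t\le t_{j-1}}\|X_t\|<\infty$ almost surely and the squared residuals of $f_\star$ are uniformly integrable. Then choose $t_j$ so that the same inequality holds for $t\ge t_j$. This is possible because $\mathcal R(t,f^{c_j})\to\mathcal R_\star\le\mathcal R_{\sup}(f)$.

Each $t$ lies in at most one interval $(t_{j-1},t_j)$. By convexity, the BCF $n^{-1}\sum_{j\le n}f^{c_j}$ has worst-case risk at most $\mathcal R_{\sup}(f)+\varepsilon+A/n$. Let $n\to\infty$ and $\varepsilon\to0$. ∎

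### B.6 Proof of Theorem 11

For tame $f$, the limit exists by (T3) and dominated convergence. So the left side is at most the right side. For the converse, fix $\varepsilon\in(0,1)$ and a normal form.

*Step 1: reduction to boxes.* Cover almost all of each $D_i$ by countably many patches. In the coordinates $\sigma$, approximate the density of each piece of $\mu$ by a nonnegative step function. This gives a finite sum $\mu'=\sum_l\nu_l$ with $\|\mu-\mu'\|\le\varepsilon$. Each $\nu_l$ is carried by a patch of some $D_{i(l)}$, and $(\sigma_l)_*\nu_l$ is $c_l>0$ times Lebesgue measure on a box $C_l'\times C_l''$. For the finitely many indices $i$ that occur, put
$$r_{N,i}(f)=\sum_{l:\,i(l)=i}\iint L(t,v,f(g(t,v)))\,d\Pi_N(t)\,d\nu_l(v),\qquad\omega_i(w)=\sum_{l:\,i(l)=i}c_l|C_l''|\mathbf 1_{C_l'}(w).$$
The masses $m_i=\int\omega_i$ sum to at most $2$.

*Step 2: a nearly optimal tame rule for each frame.* Let $\alpha$ be a measurable function of the coordinates $J_i$. We write it as $\alpha(s,w)$, with no dependence on $s$ if $\rho_i$ is absent. By Lemma 15,
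$$r_{N,i}(\alpha\circ J_i)=\sum_{l:\,i(l)=i}c_l\int\!\!\int_{C_l'}\!\int_{C_l''}L(\Theta_l(s,w,u),\alpha(s,w))\,du\,dw\,d\Pi_N(s)+o(1).$$

By (T3), the functions $u\mapsto L(\Theta_l(s,w,u),y)$ have bounded variation along coordinate lines, uniformly in $(s,w,y)$. So a fixed finite Riemann sum approximates the integral over $C_l''$ to within $\varepsilon|C_l''|$, for all $(s,w,y)$. Let $\Lambda_i(s,w,y)$ be the sum, over $l$ with $i(l)=i$, of these Riemann sums multiplied by $c_l\mathbf 1_{C_l'}(w)$. If $\rho_i$ is absent, replace $\Lambda_i$ by its limit as $s\to\infty$. By dominated convergence, this changes the integral below by $o(1)$ for each fixed $\alpha$.

In both cases $\Lambda_i$ is tame, and for each fixed $\alpha$,
$$\Big|r_{N,i}(\alpha\circ J_i)-\iint\Lambda_i(s,w,\alpha(s,w))\,dw\,d\Pi_N(s)\Big|\le\varepsilon m_i+o(1).$$
By (T4), there is a tame function $\alpha_i$ of the coordinates $J_i$ with
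$$\Lambda_i(s,w,\alpha_i(s,w))\le\inf_y\Lambda_i(s,w,y)+\varepsilon\,\omega_i(w).$$
Put $f_i=\alpha_i\circ J_i$. For any measurable $f$, equation (2) gives $r_{N,i}(f)=r_{N,i}(f\circ\psi_i\circ J_i)+o(1)$. Therefore
$$r_{N,i}(f_i)\le r_{N,i}(f)+3\varepsilon m_i+o(1).\tag{6}$$

*Step 3: gluing.* Let $\iota=\sum_i i\,\mathbf 1_{D_i}(V)$, the sum being over the finitely many positive integers $i$ that occur. This variable is $\mathcal W$-measurable. So there is a bounded tame $b$ with $\mathrm P(|\bar b(V)-\iota|\ge1/2)\le\varepsilon$. Define the tame rule $f^*(x)=f_i(x)$ if $|b(x)-i|<1/2$, and $f^*(x)=0$ if there is no such $i$.

Outside a set of $\mu'$-measure at most $2\varepsilon$, each $v\in D_i$ satisfies $f^*(g(t,v))=f_i(g(t,v))$ eventually. Using (6), and $\|\mu-\mu'\|\le\varepsilon$ twice, we obtain for every measurable $f$
$$\mathrm E\,L(T_N,V,f^*(X_{T_N}))\le\mathrm E\,L(T_N,V,f(X_{T_N}))+10\varepsilon+o(1).$$
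Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### B.7 Proof of Theorem 12

The left inverses recover $H_j$ from $(X_{<j},X_j)$ for each $j\notin S$. This defines $\Phi$. For every value of $Z$, the residual of $f_\star$ is $\tilde U=U-\mathrm E[U\mid H_{S^c}]$, so $f_\star$ is exactly invariant. Under any $Q$, every measurable $f$ has risk at least
$$\|\tilde U\|_2^2-\|\mathrm E_Q[\tilde U\mid X]\|_2^2.$$
It remains to make the last term arbitrarily small.

Write $S=\{j_1<\dots<j_n\}$ and fix $\varepsilon>0$. We take independent $Z_{j_l}\sim\Pi_{N_l}$ and choose $N_1,\dots,N_n$ in turn. The variable $A_l=(U,H,X_{j_1},\dots,X_{j_{l-1}})$ determines $X_{<j_l}$ and is independent of $Z_{j_l}$. Its distribution depends only on $N_1,\dots,N_{l-1}$. Given $A_l$, the distribution of $X_{j_l}$ is $g_{j_l}(X_{<j_l},\cdot,H)_*\Pi_{N_l}$. By Lemma 13 and dominated convergence, its expected total variation distance from $\Pi_{N_l}$ is at most $\varepsilon$ for large $N_l$.

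By induction, the distribution of $(U,H,X_S)$ is within $n\varepsilon$ of the product of the distribution of $(U,H)$ with $\bigotimes_l\Pi_{N_l}$.

Let $K$ be a bounded function of $(U,H)$ with $\mathrm E[K\mid H_{S^c}]=0$. By (3), $X$ is a fixed function of $(X_S,H_{S^c})$. Under the product distribution, $K$ is therefore orthogonal to every bounded function of $X$. Hence $\mathrm E_Q|\mathrm E_Q[K\mid X]|\le n\varepsilon\|K\|_\infty$, and
$$\|\mathrm E_Q[K\mid X]\|_2^2\le n\varepsilon\|K\|_\infty^2 .$$
Such variables $K$ approximate $\tilde U$ in $L^2$. Choosing first $K$ and then $\varepsilon$ completes the proof. ∎
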